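# OPTIMAL APPROXIMATION OF MOMENT INEQUALITIES FOR CONVEX EVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the tight upper bound on $P(X\in S)$, given the moments of $X\in\mathcal R^n$ up to a fixed order $k\ge4$, can be approximated in polynomial time when $S$ is a polyhedron. The moments are those of a nonsingular affine image of $n$ independent copies of a fixed standardized variable $\xi$ with more than $\lfloor k/2\rfloor$ support points. Let $r=\lfloor k/4\rfloor$, $\beta=E\xi^4-(E\xi^3)^2-1$, and $N=(n/\beta)^r/r!$. A closed-form function of the Mahalanobis distance from the mean to $S$ approximates the bound within a factor $O(N)$. The factor is $(1+o(1))N$ if $\xi$ is Gaussian or $k\equiv0,1\pmod 4$. For every such $\xi$ and $k$ and every $\epsilon>0$, approximation within $(1-\epsilon)N$ is NP-hard. Thus the threshold for four Gaussian moments is asymptotically $n/2$.

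The order $n^r$ is also the threshold for multivariate tail events and, when $k\equiv0,1\pmod4$, for unions of polyhedra. Without any complexity assumption, we exhibit polytopes whose tight bound is at most $(1+\epsilon)/N$, but on which the semidefinite hierarchy of Bertsimas and Popescu gives no bound below $1$ for a linear number of levels.

**Key words.** probability bounds, Chebyshev inequalities, hardness of approximation, nonnegative polynomials, semidefinite optimization

**AMS subject classifications.** 60E15, 68Q17, 90C22, 90C25

## 1. Introduction

If only the mean and covariance of a random vector are known, the largest possible probability of a convex event is $1/(1+d^2)$, where $d$ is the Mahalanobis distance from the mean to the event. This theorem of Marshall and Olkin [16] reduces the problem to one convex quadratic program. Bertsimas and Popescu [3] extended the tractable range to unions of convex sets, and showed that the problem becomes NP-hard with four moments. Their reduction, however, takes $S=\mathcal R^n$, whose probability is always $1$. What it shows to be hard is the recognition of feasible moments. Three questions remain.

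1. *Is the problem still hard when the moments are known to be feasible, and are as simple as those of a Gaussian vector?*
2. *If so, what is the best approximation factor available in polynomial time, and which inequality attains it?*
3. *Do the semidefinite relaxations of [3] reach this factor at a moderate level?*

We answer these questions for moments generated by independent, identically distributed factors. Throughout, $k\ge4$ is fixed and
$$m=\lfloor k/2\rfloor,\qquad r=\lfloor k/4\rfloor .$$
Thus $m$ is even exactly when $k\equiv0,1\pmod4$. We also fix a real random variable $\xi$ with finite moments $\mu_j=E\xi^j$ for $j\le k$. We assume that $\mu_1=0$, $\mu_2=1$, and that $\xi$ has more than $m$ support points. Then $\beta=\mu_4-\mu_3^2-1=E(\xi^2-\mu_3\xi-1)^2$ is positive, and we set
$$N=N(n)=\frac1{r!}\Big(\frac n\beta\Big)^r .$$
For Gaussian $\xi$ we have $\beta=2$.

DEFINITION 1.1. *Let $M\in\mathcal R^n$, let $A$ be a nonsingular matrix, and let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$. A random vector $X$ in $\mathcal R^n$ is feasible if its moments of order at most $k$ equal those of $M+A(\xi_1,\dots,\xi_n)'$. The tight bound for an event $S$ is*
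$$Z(S)=\sup\{P(X\in S)\mid X\text{ feasible}\}.$$

No independence is required of $X$ itself. In the terminology of [3], this is the $(n,k,\mathcal R^n)$-bound problem for a particular family of moments.

DEFINITION 1.2. *An algorithm approximates the tight bound within a factor $\rho(n)$ if, given rational $M$ and $A$ and a description of $S$ by rational linear inequalities, it returns a number between $Z(S)$ and $\rho(n)Z(S)$.*

**Literature and historical perspective.** The duality between moment bounds and nonnegative polynomials goes back to Isii [10]. Semidefinite formulations were developed in [3] and by Lasserre [14], Zuluaga and Peña [24], and Vandenberghe, Boyd, and Comanor [23]. Recent hardness results for related bounds include those of Kaski, Mannila, and Mohapatra [11] and Unluturk, Padmanabhan, and Natarajan [22]. Like [3], they treat the moments as part of the input and concern computation of the optimal value. We know of no earlier approximation threshold for the present problem. Lower bounds on the size of general semidefinite relaxations, due to Lee, Raghavendra, and Steurer [15] and recently made exponential by Kothari and Lin [13], concern constraint satisfaction problems and do not prescribe a moment vector.

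Several earlier ideas enter our proofs. The closest is Brieden's theorem [4] that the largest Euclidean norm on a polytope is NP-hard to approximate within any constant. We need the stronger conclusion that, in the positive case, the polytope carries a whole distribution with prescribed moments. Our use of constraints that disagree pairwise on a variable follows Feige [5]. Hiding a witness from low-order statistics is familiar from zero-knowledge proofs [12]. Hypercontractivity was used to find moment-matching distributions on restricted supports by Austrin and Håstad [2] and by Hayakawa, Oberhauser, and Lyons [9]. The largest atom of a distribution with given moments, which governs our threshold, was studied for $k$-wise independent bits by Peled, Yadin, and Yehudayoff [18].

**Goals and contributions.** Under the standing assumptions on $k$ and $\xi$, we prove the following.

1. In section 3, we show that for closed convex $S$, the smaller of the Marshall–Olkin bound and a Markov bound is within $O(N)$ of $Z(S)$. It is within $(1+o(1))N$ if $m$ is even or $\xi$ is Gaussian. For unions of polyhedra, we give an algorithm with factor $O(n^{m/2})$.

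2. In section 4, we show that it is NP-hard to distinguish polytopes with $Z(S)=1$ from polytopes with $Z(S)\le(1+\epsilon)/N$. The moments are fixed, and only $S$ varies. For tail events $\{X\ge a\}$, we obtain a gap of the same order with sparse, well-conditioned covariance matrices.

3. In section 5, we show unconditionally that the hierarchy of [3] can need a linear number of levels to improve on the trivial bound $1$.

Table 1 collects the resulting thresholds.

TABLE 1. *Best polynomial time approximation factors, assuming* P $\ne$ NP.

| | Polyhedra | Tail events | Unions of polyhedra |
|---|---|---|---|
| $k=2$ | $1$ [16] | $1$ [16] | $1+\epsilon$ [3] |
| $k\ge4$, $m$ even | $(1+o(1))N$ | $\Theta(n^r)$ | $\Theta(n^r)$ |
| $k\ge6$, $m$ odd | $\Theta(n^r)$; $(1+o(1))N$ if Gaussian | $\Theta(n^r)$ | $\Omega(n^r)$ and $O(n^{r+1/2})$ |

## 2. The dual formulation and a norm inequality

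After an affine change of variables we may take $M=0$ and $A=I$. We do so except in the statement of Theorem 4.7. The Mahalanobis distance is then Euclidean. Constants $c,C>0$ may depend on $k$, $\xi$, and any fixed parameters, but never on $n$.

It is convenient to replace $\xi$ by a discrete variable with the same $k$ moments. A nonzero nonnegative univariate polynomial of degree at most $k$ has at most $m$ real zeros, so it has positive expectation at $\xi$. Hence $(\mu_1,\dots,\mu_k)$ is an interior point of the set of univariate moment vectors. Subtract a small multiple of the uniform law on $\{0,1,\dots,k\}$, and apply Carathéodory's theorem to the remainder. This gives a finitely supported law $\mu$, with the same $k$ moments as $\xi$, whose support contains $\{0,1,\dots,k\}$.

For a polynomial $p$, the symbols $Ep$ and $\|p\|_q$ refer to the product law $\mu^n$. No nonzero polynomial of degree at most $k$ vanishes on $\{0,\dots,k\}^n$. The moment vector of $\mu^n$ is therefore also an interior point, and strong duality applies.

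THEOREM 2.1 (Isii [10]; see [3, Theorem 2.2]). *For every Borel set $S$,*
$$Z(S)=\inf\{Ep\mid \deg p\le k,\ \ p\ge0\text{ on }\mathcal R^n,\ \ p\ge1\text{ on }S\}.$$

Hypercontractivity for finite product spaces and for Gaussian space [17, Chapters 10 and 11] gives $\|p\|_4\le C\|p\|_2$ when $\deg p\le k$. Hölder's inequality then yields the following.

PROPOSITION 2.2. *There is a constant $C_0$, independent of $n$, such that $\|p\|_2\le C_0\|p\|_1$ whenever $\deg p\le k$. The same holds for the standard Gaussian measure.*

Let $h_0,\dots,h_k$ be the orthonormal polynomials of $\mu$. In particular,
$$h_0=1,\qquad h_1(x)=x,\qquad h_2(x)=(x^2-\mu_3x-1)/\sqrt\beta .$$
For a multi-index $\alpha$, write $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$. Let $\mathcal P_n$ be the set of nonnegative polynomials on $\mathcal R^n$ with $\deg p\le k$ and $Ep=1$. Such polynomials have even degree, so each $p\in\mathcal P_n$ has an expansion
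$$p=\sum_{|\alpha|\le2m}c_\alpha h_\alpha,\qquad \sum_\alpha c_\alpha^2\le C_0^2. \tag{2.1}$$

Finally, $G$ denotes a standard normal variable, and $H_j$ denotes the monic Hermite polynomial, so that $EH_j(G)^2=j!$.

## 3. Approximating the tight bound

### 3.1. Bounds for arbitrary events

We first estimate the homogeneous parts of a dual polynomial. Tensors carry the Euclidean norm.

LEMMA 3.1. *Every $p\in\mathcal P_n$ can be written as $p(x)=p(0)+\sum_{l=1}^{2m}\langle T_l,x^{\otimes l}\rangle$, where*
$$p(0)\le Cn^r,\qquad \|T_l\|^2\le Cn^{\lfloor m-l/2\rfloor}.$$

*Proof.* Let $y_\kappa$ be the coefficient of $x^\kappa$ in $p$, with $|\kappa|=l$. A term $h_\alpha$ of (2.1) contributes to $y_\kappa$ only if $\alpha\ge\kappa$. Since $h_1(0)=0$, it must also have $\alpha_i\ne1$ whenever $\kappa_i=0$. The support of $\alpha$ therefore has at most $\lfloor m-l/2\rfloor$ indices outside the support of $\kappa$, which leaves at most $Cn^{\lfloor m-l/2\rfloor}$ choices of $\alpha$. Each $h_\alpha$ has boundedly many monomials, with bounded coefficients. By the Cauchy–Schwarz inequality,
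$$\sum_{|\kappa|=l}y_\kappa^2\le Cn^{\lfloor m-l/2\rfloor}\sum_\alpha c_\alpha^2 .$$
Placing each $y_\kappa$ in one entry of $T_l$ proves the second estimate.

For the first estimate, let $\phi(\lambda)$ be the integral of $p$ against the $n$th power of $(1-\lambda)\mu+\lambda\delta_0$. Then
$$\phi(\lambda)=\sum_\alpha c_\alpha h_\alpha(0)\lambda^{|\operatorname{supp}\alpha|}=\sum_{j=0}^m\phi_j\lambda^j,\qquad|\phi_j|\le Cn^{j/2}. \tag{3.1}$$
The degree is at most $m$ because $h_1(0)=0$, and the bound on $\phi_j$ is again Cauchy–Schwarz. Since $p(0)=\phi(1)$, this settles the case $m=2r$.

Suppose that $m=2r+1$, and let $\lambda_0=\mu(\{0\})>0$. The measure $(1+\lambda_0)\mu-\lambda_0\delta_0$ is nonnegative, so $\phi(-\lambda_0)\ge0$. As $m$ is odd, this gives $\phi_m\lambda_0^m\le\sum_{j<m}|\phi_j|\le Cn^r$. Hence $\phi(1)\le Cn^r$. □

For a probability measure $\nu$ with finite moments of order $2m$, let $Y,\tilde Y$ be independent with law $\nu$, and put
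$$F(\nu)=\|EY^{\otimes2m}\|=\big(E(Y'\tilde Y)^{2m}\big)^{1/2}.$$
For a nonempty closed set $S$, let $F(S)$ be the infimum of $F(\nu)$ over such measures on $S$. Also put
$$\Psi(d)=(n+d^4)^r(1+d^2)^{m-2r}.$$

Fix an integer $K\ge(4m)^m\mu_{2m}$. For feasible $X$ and a unit vector $a$, the value of $E(a'X)^{2m}$ can be computed as if the coordinates were independent. Symmetrization, Khintchine's inequality, and Jensen's inequality then give
$$E(a'X)^{2m}\le 4^m(2m-1)!!\,\mu_{2m}\le K. \tag{3.2}$$

THEOREM 3.2. *Let $S$ be nonempty and closed, and let $D=F(S)^{1/(2m)}$. Then*
$$\frac c{\Psi(D)}\le Z(S)\le\min\Big(1,\frac{Kn^{m/2}}{D^{2m}}\Big).$$

*Proof.* Let $\nu$ be a law on $S$, and write $D_\nu=F(\nu)^{1/(2m)}$. For $l\le2m$ we have $\|EY^{\otimes l}\|^2=E(Y'\tilde Y)^l\le D_\nu^{2l}$. By Lemma 3.1, every $p\in\mathcal P_n$ satisfies
$$\int p\,d\nu\le Cn^r+C\sum_{l=1}^{2m}n^{\lfloor m-l/2\rfloor/2}D_\nu^l\le C\Psi(D_\nu).$$
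To check the last step for even $m$, note that the $l$th term is at most $n^{r-l/4}D_\nu^l$. For odd $m$, the first term is $n^rD_\nu$, and each term with $l\geq 2$ is at most $D_\nu^2\,n^{r-(l-2)/4}D_\nu^{l-2}$.

A dual feasible polynomial $p$ has $\int p\,d\nu\ge1$. Applying the estimate to $p/Ep$ gives $Ep\ge c/\Psi(D_\nu)$. Theorem 2.1 now yields the lower bound.

For the upper bound, let $X,\tilde X$ be independent copies of a feasible vector. Restricting to the event that both lie in $S$, and using (3.2), we get
$$P(X\in S)^2D^{4m}\le E(X'\tilde X)^{2m}\le KE\|X\|^{2m}\le K\mu_{2m}n^m\le K^2n^m.\qquad\square$$

### 3.2. The largest atom

We next find the leading constant when $S$ is a single point. We use the following fact. If $f\ge0$ is a univariate polynomial of degree at most $2r$, and $f_{2r}$ is its coefficient of $z^{2r}$, then
$$Ef(G)\ge r!\,f_{2r}. \tag{3.3}$$
Indeed, $f-f_{2r}H_r^2$ has degree at most $2r-1$. It is integrated exactly by the $r$-point Gauss–Hermite rule, at whose nodes it is nonnegative.

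PROPOSITION 3.3. *Suppose that $m$ is even or that $\xi$ is Gaussian. For each fixed $d_0$, uniformly over $\|x\|\le d_0$,*
$$Z(\{x\})\ge\frac{1-o(1)}{N\,(1+\|x\|^2)^{m-2r}}\qquad(n\to\infty).$$

*Proof.* Take any sequence of dimensions $n\to\infty$, polynomials $p\in\mathcal P_n$, and points $x\in\mathcal R^n$ with $\|x\|\to d\le d_0$. By Theorem 2.1, it suffices to show that along some subsequence
$$\limsup p(x)/N\le(1+d^2)^{m-2r}.$$

(a) *Suppose that $m=2r$.* Let $e_j$ be the $j$th elementary symmetric polynomial in $h_2(x_1),\dots,h_2(x_n)$, and put
$$\gamma_j=j!\,n^{-j/2}E(pe_j).$$
By (2.1), the $\gamma_j$ are bounded, $\gamma_0=1$, and $\gamma_j=0$ for $j>m$. Pass to a subsequence on which $\gamma_j\to\gamma_j^*$.

Only multi-indices with $m$ entries equal to $2$ contribute to $\phi_m$ in (3.1), and $h_2(0)^2=1/\beta$. Lemma 3.1 and (3.1) therefore give
$$p(x)=\phi_m+O(n^{r-1/2})=\Big(\frac n\beta\Big)^r\frac{\gamma_m}{m!}+O(n^{r-1/2}). \tag{3.4}$$

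Consider the power sums $\pi_l=n^{-l/2}\sum_ih_2(x_i)^l$. Under $\mu^n$, in every $L^q$ with $q<\infty$, the variable $\pi_1$ is bounded, $\pi_2\to1$, and $\pi_l\to0$ for $l\ge3$. Newton's identities read
$$\sum_jn^{-j/2}e_j\tau^j=\exp\big(\pi_1\tau-\pi_2\tau^2/2+\pi_3\tau^3/3-\cdots\big).$$
Comparing with the generating function $\exp(z\tau-\tau^2/2)$ of the Hermite polynomials, we obtain $\|j!\,n^{-j/2}e_j-H_j(\pi_1)\|_2\to0$ for each $j$.

Set $f=\sum_{j\le m}\gamma_j^*H_j/j!$. It follows that $E[p\,g(\pi_1)]\to E[f(G)g(G)]$ for every univariate polynomial $g$. Since $p\ge0$, we have $E[f(G)g(G)^2]\ge0$ for all such $g$. Polynomials are dense in $L^2(|f(z)|e^{-z^2/2}dz)$. Approximating the indicator of $\{f<0\}$ thus shows that $f\ge0$.

Now $Ef(G)=1$, so (3.3) gives $\gamma_m^*/m!\le1/r!$. The claim follows from (3.4).

(b) *Suppose that $m=2r+1$ and $\xi$ is Gaussian.* Here we work with the Gaussian measure. Rotate $x$ onto the positive first axis, and average $p$ over the orthogonal transformations that fix this axis. Put
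$$R=\sqrt{(n-1)/2},\qquad z=\frac{x_2^2+\dots+x_n^2-(n-1)}{\sqrt{2(n-1)}}.$$
The averaged polynomial has the form
$$Q(x_1,z)=\sum_{j=0}^mq_j(x_1)z^j,\qquad\deg q_j\le2m-2j.$$
It is nonnegative for $z\ge-R$, and $p(x)=Q(\|x\|,-R)$.

The moments of $(x_1,z)$ converge to those of a standard Gaussian pair. Proposition 2.2 therefore bounds the coefficients of $Q$. Along a subsequence they converge to those of a polynomial $Q^*=\sum_j q_j^*z^j$, which is nonnegative on $\mathcal R^2$ and has Gaussian mean $1$.

Letting $z\to+\infty$ shows that the constant $q_m$ is nonnegative. As $m$ is odd, its contribution at $z=-R$ is nonpositive. Hence
$$p(x)\le q_{2r}(\|x\|)R^{2r}+O(R^{2r-1}).$$

Nonnegativity of $Q^*$ forces $q_m^*=0$ and $q_{2r}^*\ge0$. Applying (3.3) for each value of $x_1$ gives $Eq_{2r}^*(G)\le1/r!$. The nonnegative quadratic $q_{2r}^*$ is a sum of squares of affine functions, so Cauchy–Schwarz yields $q_{2r}^*(d)\le(1+d^2)/r!$. Since $R^{2r}/r!=(1+o(1))N$, the claim follows. □

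### 3.3. A closed-form bound for convex events

Define
$$B(d)=\min\Big(\frac1{1+d^2},\ \frac K{d^{2m}}\Big),\qquad B(0)=1.$$

THEOREM 3.4. *Let $S$ be nonempty, closed, and convex, at distance $d$ from the mean. Then*
$$Z(S)\le B(d)\le CN\,Z(S).$$
*If $m$ is even or $\xi$ is Gaussian, then $C$ can be replaced by $1+o(1)$, uniformly in $S$.*

*Proof.* If $d>0$, then $S$ lies in a half-space $\{a'x\ge d\}$ with $\|a\|=1$. The one-sided Chebyshev inequality and (3.2) give $Z(S)\le B(d)$.

A point mass at the nearest point of $S$ shows that $D\le d$ in Theorem 3.2. Hence $B(d)/Z(S)\le CB(d)\Psi(d)$. Moreover,
$$B(d)\Psi(d)\le(n+1)^r\quad(d\le1),\qquad B(d)\Psi(d)\le2K(1+n/d^4)^r\quad(d\ge1).$$
This proves the first assertion. It also shows that $B(d)/Z(S)\le N$ once $d$ exceeds a suitable constant $d_0$ and $n$ is large. For $d\le d_0$, apply Proposition 3.3 to the nearest point of $S$, and use $B(d)\le1/(1+d^2)$. □

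For a polyhedron, $d^2$ is the value of a convex quadratic program, so $B(d)$ is computable in polynomial time.

### 3.4. A polynomial time algorithm for unions of polyhedra

For a union, we approximate $F(S)$ by a variant of Gilbert's minimum-norm algorithm [6]. Its linear subproblems turn out to be convex in $x$.

THEOREM 3.5. *If $S$ is the union of a given list of rational polyhedra, then $Z(S)$ can be approximated within $O(n^{m/2})$ in polynomial time. For even $m$, this factor is $O(N)$.*

*Proof.* Assume that $S$ is nonempty. Let $d$ be its distance from the origin, and write $F=F(S)$. If $d=0$, return $1$, which suffices by Theorem 3.2.

Suppose that $d>0$. Pairing $EY^{\otimes2m}$ with $I^{\otimes m}$ gives $E\|Y\|^{2m}\le n^{m/2}F(\nu)$. Thus
$$F_0:=d^{2m}n^{-m/2}\le F\le d^{2m}.$$
Choose a rational $R\in[2\sqrt n\,d,\,4\sqrt n\,d]$, and put $S_R=S\cap[-R,R]^n$. By Markov's inequality, a law $\nu$ on $S$ with $F(\nu)\le3F/2$ gives $S_R$ mass at least $1/2$. Since the kernel $(x'y)^{2m}$ is nonnegative, the conditional law $\nu^*$ on $S_R$ satisfies $F(\nu^*)\le3F$.

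Start with $s_0=0$, and repeat the following steps.

1. Find $x\in S_R$ that minimizes $\langle s_i,x^{\otimes2m}\rangle=\sum_{j\le i}(x_j'x)^{2m}$ to within $F_0\|s_i\|$.
2. Round $x$ to a point $x_{i+1}$ of a fixed grid, so that $\|x_{i+1}^{\otimes2m}-x^{\otimes2m}\|\le F_0/2$.
3. Put $s_{i+1}=s_i+x_{i+1}^{\otimes2m}$.

Step 1 minimizes a convex polynomial over each polytope in the list, which takes polynomial time [8]. A mesh of size $d/\mathrm{poly}(n)$ suffices in step 2, so bit lengths remain polynomial.

Let $\Lambda=\mathrm{poly}(n)F_0$ be an upper bound on all $\|x_i^{\otimes2m}\|$. The minimum in step 1 is at most the average under $\nu^*$, which is at most $3F\|s_i\|$. Hence $\langle s_i,x_{i+1}^{\otimes2m}\rangle\le5F\|s_i\|$, and
$$\|s_{i+1}\|^2\le\|s_i\|^2+10F\|s_i\|+\Lambda^2.$$
By induction, $\|s_i\|\le5Fi+\Lambda\sqrt i$.

Stop at $i=\lceil(\Lambda/F_0)^2\rceil$, and put $\hat F=\|s_i\|/i$. Then $\hat F\le6F$. The unrounded points lie in $S$, so also $\hat F\ge F-F_0/2\ge F/2$. Return $\min(1,6Kn^{m/2}/\hat F)$, rounded up within a factor $2$. The result follows from Theorem 3.2 and the inequality $\Psi(D)\le C(n+D^4)^{m/2}$. □

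## 4. On the complexity of approximating the tight bound

### 4.1. Polytopes that conceal a distribution

A *constraint system* has variables with values in $[q]=\{1,\dots,q\}$ and a list of $\ell$ constraints. Each constraint $u$ names three distinct variables and a nonempty set $R_u\subseteq[q]^3$ of allowed triples. The *value* of the system is the largest fraction of constraints that one assignment satisfies.

THEOREM 4.1 (PCP theorem and parallel repetition [1, 19]; see [5] for bounded occurrence). *For every $\theta>0$ there are $q$ and $\Delta$ for which the following problem is NP-hard. Given a constraint system over $[q]$ in which each variable occurs at most $\Delta$ times, distinguish value $1$ from value at most $\theta$.*

The usual statement has two variables per constraint. A private dummy variable supplies the third.

We represent the triples by finite sets that are nearly orthogonal to one another, although each carries the same moments.

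LEMMA 4.2. *For all positive integers $q,t$, there are an integer $b$ and finite sets $W_\omega\subset\mathcal Q^b$, $\omega\in[q]^3$, with the following properties.*

(a) *Each $W_\omega$ supports a law $\nu_\omega$ with the same moments as $\mu^b$ up to order $k$. The origin is interior to $\operatorname{conv}W_\omega$.*

(b) *Every $w\in W_\omega$ satisfies $\|w\|^2<2b$.*

(c) *If $w\in W_\omega$, $\tilde w\in W_{\tilde\omega}$, and $\omega\ne\tilde\omega$, then $|w'\tilde w|<b/t$.*

*Proof.* Let $\Phi(w)$ be the vector of nonconstant monomials of degree at most $k$ in $w\in\mathcal R^b$. We claim that $E\Phi$ is interior to $\operatorname{conv}\Phi(V)$ whenever $\mu^b(V^c)<1/(4C_0^2)$.

Otherwise, separation gives a nonzero polynomial $p$ of degree at most $k$, with $Ep=0$ and $p\ge0$ on $V$. Writing $p_-$ for its negative part, we obtain the contradiction
$$0<\|p\|_1=2Ep_-\le2\|p\|_2\,\mu^b(V^c)^{1/2}<\|p\|_1.$$
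By Steinitz's theorem, $V$ then contains a set $W$ of at most $2\binom{b+k}k$ points such that $E\Phi$ is interior to $\operatorname{conv}\Phi(W)$. This implies (a) for $W$.

Choose the sets $W_\omega$ one at a time. At each step, let $V$ consist of the points that satisfy (b), and that satisfy (c) against all points already chosen. Hoeffding's inequality gives
$$\mu^b(V^c)\le e^{-cb}+4q^3\binom{b+k}ke^{-cb/t^2},$$
which is small enough when $b$ is large. The interior condition and the strict inequalities survive small perturbations, so the points can be made rational. □

Fix $t$ and $q$, and take sets as in Lemma 4.2. They do not depend on the constraint system. Given a system with $\ell$ constraints, put $n=b\ell$, and split $x\in\mathcal R^n$ into blocks $x_u\in\mathcal R^b$, one for each constraint. We define a polytope $S$ by two families of inequalities.

First, for each constraint $u$ we require
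$$x_u\in P_u:=\operatorname{conv}\bigcup_{\omega\in R_u}W_\omega. \tag{4.1}$$

Second, take any variable $v$ and any $t$ distinct constraints $u_1,\dots,u_t$ that contain it. Take any triples $\omega_i\in R_{u_i}$ that give $v$ pairwise different values, and any points $w_i\in W_{\omega_i}$. For each such choice we require
$$\sum_{i=1}^tw_i'x_{u_i}\le3b. \tag{4.2}$$

Write the facet inequalities of (4.1) and the inequalities (4.2) as $a_j'x\le1$, $j=1,\dots,J$. They can be listed in polynomial time. Each involves at most $t$ blocks, and the coefficients come from a fixed finite set. If variables have bounded occurrence, then each block appears in boundedly many inequalities, and $J=O(n)$.

LEMMA 4.3. (a) *If the system has value $1$, then some feasible $X$ lies in $S$ with probability $1$.*

(b) *Suppose that the system has value at most $t^{-4}$. If $x\in\mathcal R^n$ and $y\in\mathcal R^J$ satisfy $a_j'x\le2+y_j$ for all $j$, then*
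$$\|x\|^2\le45n/t+20tb\|y\|^2.$$
*In particular, $\|x\|^2\le45n/t$ on $S$.*

*Proof.* (a) Fix a satisfying assignment, and let $\omega(u)$ be its triple at $u$. Draw the blocks $X_u$ independently from the laws $\nu_{\omega(u)}$. Then $X$ is feasible and satisfies (4.1). In (4.2), at most one index has $\omega_i=\omega(u_i)$, because the $\omega_i$ disagree at $v$. That term is at most $2b$, and each of the others is at most $b/t$.

(b) Call a block *spoiled* if it appears in an inequality $j$ with $y_j>1$. There are at most $t\|y\|^2$ spoiled blocks.

Let $J_u$ index the facet inequalities of $P_u$. Since $x_u\in(2+\max_{j\in J_u}|y_j|)P_u$, we have
$$\|x_u\|^2\le16b+4b\sum_{j\in J_u}y_j^2 .$$
The sets $J_u$ are disjoint, so the spoiled blocks contribute at most $20tb\|y\|^2$ to $\|x\|^2$.

An unspoiled block has $x_u\in3P_u$, and hence $\|x_u\|^2\le18b$. Call it *heavy* if $\|x_u\|^2>27b/t$. For a heavy block, write $x_u/3$ as a convex combination of the points in (4.1). This produces a triple $\omega_u\in R_u$ and a point $w_u\in W_{\omega_u}$ with
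$$w_u'x_u\ge\|x_u\|^2/3>9b/t.$$

For each variable, list the values that it receives from the triples $\omega_u$ of heavy blocks. Every list has fewer than $t$ entries. Otherwise $t$ heavy blocks would give an inequality of type (4.2) with $a_j'x>3$, and they would be spoiled.

Assign to each variable an independent uniform element of its list, or an arbitrary value if the list is empty. Each heavy constraint is satisfied with probability at least $t^{-3}$. Since the value is at most $t^{-4}$, there are at most $\ell/t$ heavy blocks. The unspoiled blocks therefore contribute at most $18n/t+27n/t$. □

### 4.2. The threshold for polyhedra

A small ball about the mean admits scarcely more mass than $1/N$.

LEMMA 4.4. *For every $\epsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. Some polynomial $p\ge0$ of degree $4r$ satisfies $Ep\le(1+\epsilon)/N$, and $p(x)\ge1$ whenever $\|x\|\le\delta\sqrt n$.*

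*Proof.* Let $z(x)=n^{-1/2}\sum_ih_2(x_i)$. On the ball we have $z(x)\le-\zeta$, where
$$\zeta=(1-\delta^2-|\mu_3|\delta)\sqrt{n/\beta}.$$
For small $\delta$ and large $n$, the number $\zeta$ exceeds all zeros of $H_r$. Thus $p=H_r(z)^2/H_r(\zeta)^2$ is at least $1$ on the ball. The moments of $z$ converge to those of $G$, so
$$Ep=(1+o(1))\frac{r!}{\zeta^{2r}}=\frac{1+o(1)}{(1-\delta^2-|\mu_3|\delta)^{2r}N}.\qquad\square$$

THEOREM 4.5. *Fix $\epsilon\in(0,1)$, and let $M=0$ and $A=I$. Given a rational polytope $S\subset\mathcal R^n$, it is NP-hard to distinguish*
$$Z(S)=1\qquad\text{from}\qquad Z(S)\le(1+\epsilon)/N.$$
*Consequently, unless* P $=$ NP, *no polynomial time algorithm approximates the tight bound within $(1-\epsilon)N$ for all large $n$.*

*Proof.* Take $\delta$ from Lemma 4.4 and an integer $t\ge45/\delta^2$. Apply Theorem 4.1 with $\theta=t^{-4}$, and then construct $S$ as above. Taking disjoint copies of the system preserves its value, so we may assume that $n$ is large. Lemmas 4.3 and 4.4 give the two cases.

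An algorithm with factor $(1-\epsilon)N$ would return at least $1$ in the first case and at most $1-\epsilon^2$ in the second. □

The hardness does not depend on the mean lying in $S$. Suppose that $\xi$ is Gaussian and $d>0$. Let $L_n(d)$ be the tight bound for a point at distance $d$, and let $U(d)$ be the tight bound for a half-space at distance $d$. The latter is the univariate bound of [3, Theorem 3.2]. Every closed convex set at distance $d$ satisfies
$$L_n(d)\le Z(S)\le U(d).$$
The two ends of this interval are hard to tell apart.

COROLLARY 4.6. *Let $\xi$ be Gaussian, and fix $\epsilon>0$ and a rational $d>0$. Among polyhedra at distance $d$ from the mean, it is NP-hard to distinguish $Z(S)=U(d)$ from $Z(S)\le(1+\epsilon)L_n(d)$.*

*Proof.* Add a coordinate $x_0$, and replace the polytope $S$ above by $[d,\infty)\times S$. This set is at distance $d$, since $0\in S$.

If the system is satisfiable, take $X_0$ independent of the vector in Lemma 4.3(a), with any feasible univariate law. This shows that the bound equals $U(d)$.

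In the other case, use the polynomial of Lemma 4.4 with a smaller $\epsilon$. If $m$ is odd, multiply it by $(1+dx_0)^2/(1+d^2)^2$. This factor is at least $1$ on $[d,\infty)$, has mean $1/(1+d^2)$, and raises the degree only to $2m$. Comparison with Proposition 3.3 completes the proof. □

### 4.3. Bounds on tail probabilities

For $k=2$, the tight bound on a multivariate tail is given by a quadratic program [3, Proposition 6.3]. For $k\ge4$, tails are as hard as general polyhedra, up to a constant factor.

THEOREM 4.7. *There is a constant $C$ for which the following problem is NP-hard. Given a rational nonsingular $n\times n$ matrix $A$ and a rational vector $a$, with $M=0$, distinguish*
$$Z(\{x\ge a\})=1\qquad\text{from}\qquad Z(\{x\ge a\})\le Cn^{-r}.$$
*This holds even if the covariance $AA'$ has condition number at most $C$ and at most $C$ nonzero entries in each row.*

*Proof.* Use the construction of section 4.1 with $t=90$, starting from Theorem 4.1 with $\theta=t^{-4}$. In this proof $n=b\ell$, and the final instance has dimension $n+J=O(n)$.

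Choose a rational constant $\eta>0$ so small that $\eta|y|\le1$ on the support of $\mu$, and that $\gamma:=20tb\eta^2$ satisfies $\gamma J\le n/4$. With the moments of $\mu^{n+J}$, consider the event
$$T=\{(x,y)\mid x_i\le2b\ \ (i\le n),\quad a_j'x-\eta y_j\le2\ \ (j\le J)\}.$$

If the system is satisfiable, take $x$ as in Lemma 4.3(a), and draw $y$ independently from $\mu^J$. This gives $Z(T)=1$.

In the other case, put $g=\|x\|^2-\gamma\|y\|^2$. Lemma 4.3(b) gives $g\le n/2$ on $T$, whereas $Eg\ge3n/4$. Under the product law, $g$ is a sum of $O(n)$ bounded independent terms. Since $(g-Eg)^{2r}$ has degree at most $k$,
$$Z(T)\le\frac{E(g-Eg)^{2r}}{(n/4)^{2r}}\le Cn^{-r}.$$

Finally, let $A$ be the linear map $(x,y)\mapsto-\big(x,(a_j'x-\eta y_j)_j\big)$. It is invertible and takes $T$ to a tail event. Both $A$ and $A^{-1}$ have bounded entries, with boundedly many nonzeros in each row and column. The assertions about $AA'$ follow. □

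## 5. A lower bound for the semidefinite hierarchy

For a polytope $S=\{x\mid a_j'x\le1,\ j\le J\}$ in a compact domain $\Omega$, level $s$ of the hierarchy in [3, Theorem 4.3] minimizes $Ep$ over polynomials of degree at most $k$. It requires a certificate that $p\ge0$ on $\Omega$, together with an identity
$$p-1=\sigma_0+\sum_{j=1}^J\sigma_j\,(1-a_j'x), \tag{5.1}$$
where each $\sigma_j$ is a sum of squares of polynomials of degree at most $s$. We use only (5.1). The domain may therefore be any ball that contains $S$ and the support of $\mu^n$. Restricting the domain can only decrease the tight bound.

For a constraint system, let $\mathcal J_L$ be the span of the functions of an assignment that depend on at most $L$ variables. Let $\chi_u$ be the indicator that constraint $u$ is violated. The following result is obtained from random three-variable linear equations modulo a large prime.

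THEOREM 5.1 (Tulsiani [21], extending Grigoriev [7] and Schoenebeck [20]). *For every $\theta>0$ there are $q$, $c>0$, and arbitrarily large constraint systems over $[q]$ of value at most $\theta$ with the following property. For some $L\ge c\ell$, a linear functional $\tilde E$ on $\mathcal J_{2L}$ satisfies*
$$\tilde E1=1,\qquad\tilde Ef^2\ge0\ \ (f\in\mathcal J_L),\qquad\tilde E(\chi_uf)=0\ \ (f\in\mathcal J_{2L-3},\text{ all }u).$$

THEOREM 5.2. *For every $\epsilon>0$ there are $c>0$ and, for infinitely many $n$, rational polytopes $S\subset\mathcal R^n$ given by polynomially many inequalities, such that $Z(S)\le(1+\epsilon)/N$, while every level $s\le cn$ of the hierarchy has value at least $1$.*

*Proof.* Choose $t$ as in Theorem 4.5, and construct $S$ from a system given by Theorem 5.1 with $\theta=t^{-4}$. Lemmas 4.3 and 4.4 give the bound on $Z(S)$.

Draw independent points $w_{u,\omega}$ from $\nu_\omega$, for all constraints $u$ and all $\omega\in[q]^3$. For an assignment $\tau$, let $x(\tau,w)$ have blocks $w_{u,\tau(u)}$, where $\tau(u)$ is the triple of $\tau$ at $u$. Each block depends on three variables. For fixed $w$, a polynomial of degree $i$ in $x(\tau,w)$ therefore belongs to $\mathcal J_{3i}$. Define
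$$\mathcal L(p)=E_w\tilde E\,p(x(\tau,w)).$$
For every $\tau$, satisfying or not, the random vector $x(\tau,w)$ is feasible. Hence $\mathcal L(p)=Ep$ when $\deg p\le k$.

Fix $w$ and $j$. The function $1-a_j'x(\tau,w)$ depends on at most $3t$ variables. By the proof of Lemma 4.3(a), it is nonnegative whenever $\tau$ satisfies the constraints whose blocks appear in inequality $j$. It can therefore be written as
$$g^2+\sum_u\chi_ug_u,$$
where the sum is over those constraints, and $g$ and the $g_u$ depend on the same at most $3t$ variables.

Suppose that $3s+3t+2\le L$. Theorem 5.1 then gives $\mathcal L(f^2)\ge0$ and $\mathcal L\big(f^2(1-a_j'x)\big)\ge0$ for every polynomial $f$ of degree at most $s$. Applying $\mathcal L$ to (5.1) yields $Ep\ge1$. Since $n=b\ell$, this covers all $s\le cn$ for a suitable $c>0$ and large $n$. □

## 6. Concluding remarks

For the moment sequences considered here, the exactness of the Marshall–Olkin inequality gives way, from four moments on, to a factor of order $n^{\lfloor k/4\rfloor}$. Unless P $=$ NP, no polynomial time method improves this order for polyhedra or for tail events. When $\xi$ is Gaussian or $k\equiv0,1\pmod4$, a closed-form function of the distance attains even the best leading constant for polyhedra. On the polytopes of section 5, the hierarchy of [3] needs matrices of size $2^{\Omega(n)}$ before it gives any bound below $1$.

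We have not determined the leading constants for tail events or for unions. When $k\equiv2,3\pmod4$, the constant for non-Gaussian $\xi$ also remains open, and a factor $\sqrt n$ separates our two bounds for unions.
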